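\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\DeclareMathOperator{\diam}{diam}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\model}{\mathcal{P}}
\newcommand{\all}{\mathcal{Q}}
\newcommand{\size}{\mathcal{R}}
\newcommand{\HEL}{\mathsf{H}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\tm}{\operatorname{tm}}
\let\hat\widehat
\let\tilde\widetilde

\begin{document}

\begin{center}
{\LARGE\bf Exact Universal Inference For Arbitrary\\[4pt] Misspecified Models}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Inference under a misspecified model requires a target, which is usually a projection of the sampling distribution onto the model. For the Hellinger and total variation distances, robust universal inference only guarantees that the confidence set meets a collection of approximate projections. We show that exact coverage is available in every model if the target is chosen differently. From any confidence procedure that is valid on the model, we construct a fixed target which equals the parameter on the model and has finite-sample confidence sets under every distribution. When the model is correct, the new sets are as small as the original ones, up to universal constants in the radius and the sample size. When it is wrong, every polynomial rate up to $n^{-1/2}$ is retained, and this is optimal. For parameters in a Banach function space we prove a dichotomy. In spaces of finite cotype, such as $L^p$ with $p<\infty$, these guarantees hold for the whole parameter. In all other spaces there is a root-$n$ estimable parameter with no uniformly consistently estimable extension. As an application, every Hellinger or total variation oracle inequality with a regular rate yields exact confidence sets for a fixed approximate projection, at the same rate, however severe the misspecification.
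\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be an i.i.d.\ sample from $P$, and let $\all$ be the set of \emph{all} distributions on the sample space. A statistician has a working model $\model\subset\all$, a parameter $\theta$ defined on $\model$, and a confidence set for $\theta(P)$ that is valid when $P\in\model$. If $P\notin\model$, the parameter is undefined and the set has nothing to cover. One would like to extend $\theta$ to a target $\tau$ on $\all$, independent of the data and of $n$, and to find a confidence ball with three properties.
\begin{enumerate}
\item \emph{Meaning.} The target equals $\theta$ on the model, and $\tau(P)$ is close to $\theta(Q)$ when $P$ is close to $Q\in\model$.
\item \emph{Coverage.} The ball contains $\tau(P)$ with probability at least $1-\alpha$, for every $P\in\all$ and every $n$.
\item \emph{Size.} The ball is about as small as the set one would report if the model were trusted.
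\end{enumerate}

The theory of Huber and White \cite{huber,white} takes $\tau$ to be the Kullback--Leibler (KL) projection and gives asymptotic coverage under regularity conditions. Park, Balakrishnan and Wasserman \cite{pbw} removed most of these conditions by inverting tests of relative fit. They cover the KL and density power projections under moment conditions. For the Hellinger and total variation (TV) distances they need no conditions, but their sets are not guaranteed to contain any fixed distribution. They identify this as the critical shortcoming of approximate coverage, and note that it also obstructs inference for functionals.

This paper shows that the three requirements can be met together, in every model and for every confidence procedure. Here are two instances.

\begin{example}\label{ex:intro}
Consider mixtures of $k$ unit-variance Gaussians with means in $[-1,1]$. The minimax rate for the mixing distribution in the Wasserstein-1 distance is $n^{-1/(4k-2)}$ \cite{hk,wy}. Theorem~\ref{thm:norm}, applied to distribution functions in $L^1$, assigns a mixing distribution to every $P$. It is the true one when the model holds, and it has confidence balls of radius $O(n^{-1/(4k-2)})$ that are valid for all $P$ and $n$.

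For the uniform distributions on $[0,\theta]$, $\theta\le 1$, the same theorem gives an interval that is valid for all $P$. Its length is $O(1/n)$ when the model holds and $O(1/\sqrt n)$ in every case.
\end{example}

There are three main results.
\begin{itemize}
\item Theorem~\ref{thm:main} converts any confidence procedure, for a parameter in any bounded metric space, into one that is valid without assumptions for each Lipschitz functional of the parameter. It uses the procedure as a black box and needs no knowledge of its rate. The size bound holds at each $P$ separately, which matters in irregular models whose rates vary from point to point.
\item Theorems~\ref{thm:norm} and~\ref{thm:sup} determine the Banach function spaces in which the same can be done for the whole parameter. Either misspecification costs only constants at rates up to $n^{-1/2}$, or it can destroy uniform consistency.
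\item Theorem~\ref{thm:proj} replaces approximate coverage by exact coverage of a fixed approximate projection, for the Hellinger and TV distances.
\end{itemize}
As in \cite{pbw}, ``exact'' means that a fixed target is covered with probability at least $1-\alpha$.

The idea is to run the given procedure on independent blocks of data. Under the model, the resulting sets tend to intersect at every block size. Otherwise they may begin to contradict each other at some block size $m^*(P)$. The target is their consensus just before this happens. The main work is to define $m^*(P)$ and the consensus so that both can be estimated with no loss in rate.

\subsection{Related Work}

Universal inference \cite{wrb} gives finite-sample confidence sets in well-specified models. The closest work to ours is its robust version \cite{pbw}. Takatsu and Kuchibhotla \cite{tk} develop split-sample inference for minimizers of general risks, with diameter bounds under curvature and complexity conditions, and Chang and Kuchibhotla \cite{ck} treat estimating equations. In these papers the target is given in advance. Exact tests of relative fit do not exist for the TV and Hellinger distances. The approximation factor must be at least $3$ for TV \cite{bkm} and at least $2+\sqrt2$ for the squared Hellinger distance \cite{mbs}.

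The idea of designing the target is old. Beran \cite{beran} and Rieder \cite{rieder} construct robust functionals that extend the parameter of a smooth parametric model, and Vansteelandt and Dukes \cite{vd} design assumption-lean estimands for generalized linear models. Another approach lets the target depend on the data \cite{rwg} or on the sample size \cite{mh}. Our targets are fixed and our models have no structure. Related questions for other notions of stability arise in differential privacy \cite{bcsz} and in approximate replicability \cite{hiy}.

Several ingredients are borrowed. Majority votes of confidence sets are studied in \cite{gr}, and selecting a point by its agreement with independent copies is standard in robust estimation \cite{hs}. Stopping when confidence sets disagree recalls Lepski's method \cite{lepski}, and $m^*(P)$ resembles the credibility index of Lindsay and Liu \cite{ll}. Working at a scale set by the distance to the model follows the extension theorems of Whitney \cite{whitney} and of Lee and Naor \cite{ln}. The use of reversible Markov chains to obstruct extensions goes back to Ball \cite{ball}.

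\section{Background}

Throughout, $C,C_0,C_1$ and $c$ are positive universal constants, and $C$ may change from line to line. We write $B(u,r)$ for a closed ball, $\lambda f$ for $\int f\,d\lambda$, and $\HEL^2(P,Q)=1-\int\sqrt{dP\,dQ}$. We will use the inequality $\TV(P^n,Q^n)\le\sqrt{2n}\,\HEL(P,Q)$.

\subsection{The Base Procedure}

The parameter $\theta$ maps $\model$ into a complete separable metric space $(\Theta,d)$ of finite diameter $\Delta$. An unbounded metric can be replaced by $\min\{d,1\}$. A \emph{base procedure} is a sequence of sets $\mathcal C_m=\mathcal C_m(X_1,\ldots,X_m)\subset\Theta$, for $m=1,4,16,\ldots$, such that
\begin{equation}\label{eq:base}
\bbP_P(\theta(P)\in \mathcal C_m)\ge0.95\qquad\text{for all }P\in\model.
\end{equation}
The split likelihood-ratio sets of \cite{wrb} are one example. Balls around an estimator with a known risk bound on $\model$ are another.

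For any $P\in\all$, let $r_m(P)$ be the $0.95$-quantile of $\diam \mathcal C_m$ under $P$, with $\diam\emptyset=0$. Put $r_m(P)=\Delta$ for $m=1/4,1/16,\ldots$. Maxima over $m$ always range over integer powers of $4$.

We assume that each $\mathcal C_m$ has a jointly measurable graph. The events and selections used below are then universally measurable \cite[Chapter III]{cv}.

\subsection{Function Spaces}\label{sec:spaces}

A \emph{Banach function space} is a Banach space $E$ of measurable functions on a $\sigma$-finite measure space such that $|g|\le|f|$ and $f\in E$ imply $g\in E$ and $\|g\|\le\|f\|$. We take $E$ to be separable and fix a jointly measurable version of $(f,y)\mapsto f(y)$. For $1\le q<\infty$, the space is \emph{$q$-concave with constant $M$} if
\[
\Big(\sum_i\|f_i\|^q\Big)^{1/q}\le M\Big\|\Big(\sum_i|f_i|^q\Big)^{1/q}\Big\|
\]
for all finite families in $E$. The spaces $L^q$ and $\ell^q$ are $q$-concave with $M=1$. This covers $\bbR$ and all separable Hilbert spaces. We use two facts from \cite[Proposition 1.d.5, Theorems 1.f.7 and 1.f.12]{lt}.
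\begin{enumerate}
\item[(F1)] If $E$ is $q$-concave with constant $M$, it is $p$-concave with constant $M$ for every $p\ge q$.
\item[(F2)] If $E$ is not $q$-concave for any finite $q$, then $E$ \emph{contains cubes}: for every $D$ there is a linear map $J_D:\bbR^D\to E$ with $\|z\|_\infty/2\le\|J_Dz\|\le\|z\|_\infty$.
\end{enumerate}
The function spaces that are $q$-concave for some finite $q$ are those of finite cotype.

\section{Failure of Projection Parameters}\label{sec:fail}

The standard projections fail our requirements even in the model $\{N(\theta,1):\theta\in\bbR\}$. The KL projection is the mean, which has no informative distribution-free confidence set \cite{bs}. The Hellinger projection is stable near the model, but it cannot be covered either.

\begin{example}\label{ex:hel}
Suppose that $\hat C$ covers the Hellinger projection parameter with probability at least $1-\alpha$ under every $P$ for which this parameter is unique. Then, when the data are $N(0,1)$, every $t\in\bbR$ lies in $\hat C$ with probability at least $1-\alpha$.
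\end{example}

The proof, in Supplementary Material~\ref{app:fail}, is an argument in the style of Donoho \cite{donoho}. Density power projections \cite{basu} can be covered, but not by uniformly small sets.

\begin{example}
The density power projection with index $\beta>0$ maximizes $\bbE_P\exp\{-\beta(X-\theta)^2/2\}$. Let $P=wN(-a,1)+(1-w)N(a,1)$ with $a$ large. The maximizer jumps from near $a$ to near $-a$ as $w$ crosses $1/2$, so it has no uniformly consistent estimator.
\end{example}

\section{Exact Universal Inference}\label{sec:main}

In a general metric space the target will be a probability measure $\lambda(P)$ on $\Theta$, equal to the point mass at $\theta(P)$ on the model. It extends every functional $\psi(\theta(P))$ at once, by the formula $\lambda(P)\psi$. Section~\ref{sec:norm} turns it into a point.

\subsection{Constructing the Target}

Fix $P\in\all$ and a default point $t_0\in\Theta$. Probabilities in this subsection are under $P$.

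\paragraph{Voting.} We define a random set $S_k$ for each integer $k$. For $k\le0$, let $S_k=\Theta$. For $k\ge1$, divide $4^k$ observations into four equal parts. Compute $\mathcal C_{4^{k-1}}$ on the first part and a copy of $S_{k-1}$ on each of the others, and set
\[
S_k=\mathcal C_{4^{k-1}}\cap\{t:\ t\text{ lies in at least two of the three copies of }S_{k-1}\}.
\]
Let $t(S_k)$ be a point selected from $S_k$, with $t(S_k)=t_0$ if $S_k=\emptyset$ or $k\le0$. Voting preserves coverage. It also ensures that what is learned at one level is kept at later levels, even outside the model.

\begin{lemma}\label{lem:vote}
(a) If $\bbP(t\in \mathcal C_{4^i})\ge0.94$ for $0\le i<k$, then $\bbP(t\in S_i)\ge0.92$ for all $i\le k$.

(b) If $A$ is a Borel set and $\bbP(S_i\subset A)\ge0.7$, then $\bbP(S_k\subset A)\ge0.7$ for all $k\ge i$.
\end{lemma}
\begin{proof}
Both parts follow by induction. For (a), use $0.06+3(0.08)^2\le0.08$. For (b), if two of the three copies lie in $A$ then so does their majority. This has probability at least $3(0.7)^2-2(0.7)^3>0.7$.
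\end{proof}

\paragraph{Stopping.} Let $S_k'$ be an independent copy of $S_k$, and let $v_k=\bbP(S_k\cap S_k'=\emptyset)$. With $h(v)=\min\{1,50(v-0.16)_+\}$, define
\begin{equation}\label{eq:ell}
\ell=\inf_{k\ge1}\{k-2\log_2h(v_k)\}\in[1,\infty],\qquad m^*(P)=4^\ell .
\end{equation}
Then $v_k<0.18$ for all $k<\ell$. If $P\in\model$, Lemma~\ref{lem:vote}(a) gives $v_k\le0.16$ for all $k$, so $\ell=\infty$.

Stopping at the first level where $v_k$ crosses a threshold would be discontinuous in $P$. In \eqref{eq:ell}, a small excess at level $k$ takes effect only at a later level. The factor $2$ makes the effect of estimation errors at early levels decay geometrically, which avoids a logarithmic loss.

\paragraph{Consensus.} For a set $s\subset\Theta$, define
\[
a_k(s)=\bbP(S_k\cap s\ne\emptyset,\ \diam S_k\ge\diam s),\qquad w_k(s)=(a_k(s)-1/3)_+ .
\]
By symmetry, $\bbE a_k(S_k)\ge(1-v_k)/2$. So for $k<\ell$ we have $\bbE w_k(S_k)\ge0.41-1/3>1/14$, and we can define a probability measure
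\[
\Lambda_k(A)=\frac{\bbE[w_k(S_k)\,\I\{t(S_k)\in A\}]}{\bbE w_k(S_k)} .
\]
For non-integer $x$, let $\Lambda_x$ interpolate linearly between $\Lambda_{\lfloor x\rfloor}$ and $\Lambda_{\lceil x\rceil}$. Let $q_k$ be the $0.9$-quantile of $\diam S_k$.

\begin{lemma}\label{lem:core}
For each integer $i<\ell$ there is a point $u_i$ with the following properties.

(a) The ball $A_i=B(u_i,2q_i)$ satisfies $\bbP(S_k\subset A_i)\ge0.7$ for all $k\ge i$.

(b) For $i\le k<\ell$, the measure $\Lambda_k$ is concentrated on $B(u_i,6q_i)$.

(c) If $\ell=\infty$, the balls $B(u_i,18q_i)$ have a common point. If $P\in\model$, then $\theta(P)$ is one.
\end{lemma}
\begin{proof}
(a) Let $p=\bbP(\diam S_i\le q_i)\ge0.9$. With probability greater than $p^2-0.18$, the sets $S_i$ and $S_i'$ intersect and both have diameter at most $q_i$. Conditioning on $S_i'$, we find a set $s$ of diameter at most $q_i$ such that
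\[
\bbP(S_i\cap s\ne\emptyset,\ \diam S_i\le q_i)\ge p-0.18/p\ge0.7 .
\]
Take $u_i\in s$ and apply Lemma~\ref{lem:vote}(b).

(b) If $a_k(s)>1/3$, then by (a) some realization $S\subset A_i$ of $S_k$ meets $s$ and satisfies $\diam s\le\diam S\le4q_i$. Hence $s\subset B(u_i,6q_i)$.

(c) By (b), $d(u_i,u_k)\le6q_i+6q_k$ for all $i,k$. If $\inf_kq_k>0$, take $u_k$ with $q_k\le2\inf_iq_i$. Otherwise the points $u_k$ form a Cauchy sequence along indices with $q_k\to0$, and we take its limit. If $P\in\model$, the events $\{\theta(P)\in S_i\}$ and $\{S_i\subset A_i\}$ intersect, so $\theta(P)\in A_i$.
\end{proof}

The \emph{target} is
\[
\lambda(P)=\Lambda_{\ell-3}\qquad\text{if }\ell<\infty .
\]
If $\ell=\infty$, it is the point mass at a common point from Lemma~\ref{lem:core}(c), chosen to be $\theta(P)$ when $P\in\model$. In both cases,
\begin{equation}\label{eq:support}
\lambda(P)\text{ is concentrated on }B(u_i,18q_i)\text{ for every integer }i\le\ell-3 .
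\end{equation}
The target inherits the accuracy of the base procedure near the model.

\begin{proposition}\label{prop:stable}
Let $P\in\all$ and let $m\ge1$ be a power of $4$.

(a) Suppose that $\bbP_P(t\in \mathcal C_{m'})\ge0.94$ for all $1\le m'\le16m$, and that $\bbP_P(\diam \mathcal C_m\le r)\ge0.9$. Then $\lambda(P)$ is concentrated on $B(t,20r)$.

(b) If $Q\in\model$ and $m\HEL^2(P,Q)\le10^{-6}$, then $\lambda(P)$ is concentrated on $B(\theta(Q),20r_m(Q))$.
\end{proposition}
\begin{proof}
(a) Write $m=4^{i-1}$. Lemma~\ref{lem:vote}(a) gives $v_k\le0.16$ for $k\le i+2$, so $\ell\ge i+3$. It also gives $t\in A_i$, as in Lemma~\ref{lem:core}(c). Since $S_i\subset \mathcal C_m$, we have $q_i\le r$. Now use \eqref{eq:support}.

(b) We have $\TV(P^{m'},Q^{m'})\le0.01$ for $m'\le16m$, so (a) applies with $t=\theta(Q)$ and $r=r_m(Q)$.
\end{proof}

\subsection{Exact Confidence Sets}\label{sec:est}

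We estimate every quantity above by its empirical version. Let $L=1+\log(1/\alpha)$, and let $K$ be the largest integer with $4^K\le10^{-6}n/L$.
\begin{enumerate}
\item For each $1\le k\le K$, let $N_k=\lfloor n/(2\cdot4^k)\rfloor$. From disjoint blocks of the data, compute two batches $(S_{k,b})_{b\le N_k}$ and $(S'_{k,b})_{b\le N_k}$ of copies of $S_k$. The data are reused for different $k$.
\item Let $\hat v_k$ be the fraction of $b$ with $S_{k,b}\cap S'_{k,b}=\emptyset$. Let $\hat q_k$ be the empirical $0.925$-quantile of the diameters in the first batch.
\item Let $\hat a_k$ be the empirical version of $a_k$ from the second batch, and let $\hat w_k=(\hat a_k-1/3)_+$. Let $\hat\Lambda_k$ give the points $t(S_{k,b})$ probabilities proportional to $\hat w_k(S_{k,b})$. If all the weights vanish, or if $k\le0$, put $\hat\Lambda_k=\delta_{t_0}$. For $k\le0$, put $\hat q_k=\Delta$.
\item Interpolating as before, return
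\[
\hat\ell=K\wedge\min_{1\le k\le K}\{k-2\log_2h(\hat v_k)\},\qquad
\hat\lambda=\hat\Lambda_{\hat\ell-3},\qquad
\hat R=C_0\,\hat q_{\lfloor\hat\ell\rfloor-5}\,2^{\hat\ell}\sqrt{L/n}.
\]
\end{enumerate}
To describe the radius, define
\begin{equation}\label{eq:size}
\size_{n,L}(P)=\sqrt{\frac{\bar mL}{n}}\ \max_{c\bar m\le m\le\bar m}r_m(P),\qquad \bar m=\min\{m^*(P),\,n/L\}.
\end{equation}

\begin{theorem}\label{thm:main}
There are universal constants $C_0,C,c$ such that the following holds for every model, parameter and base procedure. For $P\in\model$, we have $\lambda(P)=\delta_{\theta(P)}$ and $m^*(P)=\infty$. For every $P\in\all$, $n\ge1$, $\alpha\in(0,1)$ and every $1$-Lipschitz function $\psi:\Theta\to\bbR$,
\[
\bbP_P\Big(|\hat\lambda\psi-\lambda(P)\psi|\le\hat R\le C\,\size_{n,L}(P)\Big)\ge1-\alpha .
\]
\end{theorem}

The proof is in Supplementary Material~\ref{app:main}. On the model, $\size_{n,L}(P)$ is the diameter of the base set at a sample size of order $n/L$, so rates faster than $n^{-1/2}$ are kept as well. If $m^*(P)<\infty$, the radius eventually decays as $n^{-1/2}$, whatever the dimension. In every case,
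\begin{equation}\label{eq:uniform}
\size_{n,L}(P)\le C\max_{m\le n/L}r_m(P)\sqrt{mL/n}.
\end{equation}

Theorem~\ref{thm:main} also supplies exact tests of relative fit for an arbitrary bounded metric. The divergence $\tilde\rho(P\|t)=\lambda(P)\,d(\cdot,t)$ equals $d(\theta(P),t)$ on the model. Rejecting when $\hat\lambda[d(\cdot,t)-d(\cdot,t')]>2\hat R$ is a level $\alpha$ test of $\tilde\rho(P\|t)\le\tilde\rho(P\|t')$ over all of $\all$.

\section{Confidence Sets in Function Spaces}\label{sec:norm}

We now seek a confidence ball for the whole parameter. Let $\Theta$ be a closed bounded subset of a Banach function space $E$. The mean of $\lambda(P)$ is a poor candidate for the target, because sample means of bounded vectors can converge arbitrarily slowly in $L^1$. We use a pointwise trimmed mean instead.

For a probability measure $\lambda$ on $\Theta$, let $F_\lambda(y,a)=\lambda\{t:t(y)\le a\}$, and let $G(x)=\min\{1,(3x-1)_+\}$. Define $\tm(\lambda)(y)$ to be the mean of the distribution function $a\mapsto G(F_\lambda(y,a))$.

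For $u\in E$, put $s_\lambda(y)=\int|t(y)-u(y)|\,\lambda(dt)$. By Markov's inequality,
\begin{equation}\label{eq:trim}
\text{the law with distribution function }G(F_\lambda(y,\cdot))\text{ is supported within }3s_\lambda(y)\text{ of }u(y).
\end{equation}
Hence $\tm(\lambda)\in E$, and
\begin{equation}\label{eq:trimnorm}
\|\tm(\lambda)-u\|\le3\int\|t-u\|\,\lambda(dt).
\end{equation}
Our target is $\tau(P)=\tm(\lambda(P))$. It equals $\theta(P)$ on the model. Under the hypothesis of Proposition~\ref{prop:stable}(b), it lies within $60r_m(Q)$ of $\theta(Q)$.

\begin{theorem}\label{thm:norm}
Let $E$ be $q$-concave with constant $M$. For every base procedure, $n\ge3$ and $\alpha\in(0,1)$, there are statistics $\hat\tau\in E$ and $\hat R_E\ge0$ such that, with $L=q+\log(1/\alpha)$,
\[
\inf_{P\in\all}\bbP_P\Big(\|\hat\tau-\tau(P)\|\le\hat R_E\le CM\,\size_{n,L}(P)\Big)\ge1-\alpha .
\]
\end{theorem}

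For Euclidean, $L^1$ and $L^2$ losses, the constants do not depend on the dimension. For the maximum norm on $\bbR^D$ with $D\ge3$, one can take $q=\log D$ and $M=e$. Some dependence on $D$ is unavoidable, as the next result shows.

\begin{theorem}\label{thm:sup}
Let $E$ be a separable Banach space that contains cubes. There are a model $\model$ and a parameter $\theta$, with values in the unit ball of $E$, with the following properties.

(a) There are estimators with $\bbP_P(\|\hat\theta_m-\theta(P)\|\le\sqrt{3/m})\ge0.95$ for all $m$ and all $P\in\model$.

(b) No map $\tau:\all\to E$ that agrees with $\theta$ on $\model$ has a uniformly consistent estimator over $\all$.
\end{theorem}

Both proofs are in Supplementary Material~\ref{app:norm}. By (F2), one of the two theorems applies to any given function space, which yields the dichotomy.

\begin{corollary}
For a separable Banach function space $E$, the following are equivalent.

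(i) $E$ is $q$-concave for some finite $q$.

(ii) For every model and every $0<a\le1/2$, each bounded $E$-valued parameter that is uniformly estimable at rate $n^{-a}$ on the model has an extension that is uniformly estimable at rate $n^{-a}$ on $\all$.

(iii) For every model, each bounded $E$-valued parameter that is uniformly estimable at rate $n^{-1/2}$ on the model has an extension with a uniformly consistent estimator on $\all$.
\end{corollary}

\section{Hellinger and Total Variation Projections}\label{sec:proj}

Let $\rho$ be $\HEL$ or $\TV$. Let $\model$ have densities with respect to a $\sigma$-finite measure $\mu$ on a countably generated sample space. Write $\iota Q=\sqrt{(dQ/d\mu)/2}\in L^2$ in the first case and $\iota Q=(dQ/d\mu)/2\in L^1$ in the second, so that $\rho(Q,Q')=\|\iota Q-\iota Q'\|$. The sampling distribution $P$ need not have a density. Let $\eta(P)=\inf_{Q\in\model}\rho(P,Q)$.

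Suppose that estimators $\hat P_m\in\model$ satisfy an oracle inequality with $\nu\ge1$:
\begin{equation}\label{eq:oracle}
\bbP_P\big(\rho(P,\hat P_m)\le\nu\,\eta(P)+\epsilon_m\big)\ge0.95\qquad\text{for all }P\in\all .
\end{equation}
We call the rate \emph{regular} if $\epsilon_1\ge1$, $\epsilon_m\downarrow0$, and $\sqrt m\,\epsilon_m$ is nondecreasing.

Such inequalities are classical, with universal $\nu$. For the Hellinger distance one may take $\epsilon_m=C\delta_m$ whenever $\delta_m\ge m^{-1/2}$ and $\model$ has a $\delta_m$-net of at most $\exp(m\delta_m^2)$ points. One may take $\epsilon_m=C\sqrt{D/m}$ when $\model$ has metric dimension at most $D\ge1$ \cite{birge}. For TV one may take $\epsilon_m=C\sqrt{V/m}$ when the Yatracos class of $\model$ has VC dimension at most $V\ge1$ \cite{dl}.

\begin{theorem}\label{thm:proj}
Assume \eqref{eq:oracle} with a regular rate. There is a divergence $\tilde\rho(P\|Q)$, defined for all $P\in\all$ and $Q\in\model$, with the following properties.

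(a) $|\tilde\rho(P\|Q)-\rho(P,Q)|\le C\nu\,\eta(P)$ for all $P$ and $Q$. In particular, every minimizer $\tilde P$ of $\tilde\rho(P\|\cdot)$ satisfies $\rho(P,\tilde P)\le C\nu\,\eta(P)$.

(b) For $n\ge3$ and $\alpha\in(0,1)$, let $R=C\epsilon_n\sqrt{1+\log(1/\alpha)}$. There is a confidence set $\hat C\subset\model$ such that, for every $P\in\all$, with probability at least $1-\alpha$,
\[
\Big\{Q:\tilde\rho(P\|Q)\le\inf_{\model}\tilde\rho(P\|\cdot)+R\Big\}\ \subset\ \hat C\ \subset\ \Big\{Q:\tilde\rho(P\|Q)\le\inf_{\model}\tilde\rho(P\|\cdot)+5R\Big\}.
\]
\end{theorem}

A minimizer $\tilde P$ exists when $\model$ is compact, and $\hat C$ covers all minimizers simultaneously. When the model is correct, $\tilde P=P$ and $\hat C$ has $\rho$-diameter at most $10R$ on the same event.

As in \cite{pbw}, size is measured here by excess divergence. The guarantee there is that the set shrinks towards the collection of all approximate projections. The set $\hat C$ shrinks towards the minimizers that it covers, at a rate that does not depend on $\eta(P)$. Some change of divergence, of order $\eta(P)$, is necessary by the lower bounds of \cite{bkm,mbs}.

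\begin{proof}
Let $\Theta$ be the closure of $\iota\model$, so that $\Delta\le1$. Let $\theta=\iota$ and $\mathcal C_m=\Theta\cap B(\iota\hat P_m,2\epsilon_m)$. Then \eqref{eq:base} holds, and $r_m(P)\le4\epsilon_m$ for every $P$ and $m\ge1$. With $\tau$ from Section~\ref{sec:norm}, define $\tilde\rho(P\|Q)=\|\tau(P)-\iota Q\|$.

(a) Take $\eta'>\eta(P)$ and $Q_0\in\model$ with $\rho(P,Q_0)\le\eta'$, and put $b=(\nu+1)\eta'$. By \eqref{eq:oracle}, $\mathcal C_m$ contains $\iota Q_0$ with probability at least $0.95$ whenever $\epsilon_m\ge b$.

Let $m\ge1$ be the largest power of $4$ with $\epsilon_{16m}\ge b$. Then $\epsilon_m\le8\epsilon_{64m}<8b$, and Proposition~\ref{prop:stable}(a) shows that $\lambda(P)$ is concentrated on $B(\iota Q_0,640b)$. If there is no such $m$, the same conclusion holds because $\Delta\le\epsilon_1\le4\epsilon_{16}<4b$.

By \eqref{eq:trimnorm}, $\|\tau(P)-\iota Q_0\|\le1920b$. Hence $|\tilde\rho(P\|Q)-\rho(P,Q)|\le1920b+\eta'$ for every $Q\in\model$. Let $\eta'\downarrow\eta(P)$.

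(b) By Theorem~\ref{thm:norm}, \eqref{eq:uniform} and regularity of the rate, $\|\hat\tau-\tau(P)\|\le R$ with probability at least $1-\alpha$. On this event both inclusions hold for
\[
\hat C=\Big\{Q\in\model:\|\hat\tau-\iota Q\|\le\inf_{Q'\in\model}\|\hat\tau-\iota Q'\|+3R\Big\}.\qedhere
\]
\end{proof}

\section{Size of Exact Confidence Sets}

The uniform bound \eqref{eq:uniform} never decays faster than $n^{-1/2}$. Applying Le Cam's two-point argument along a path shows that this is a property of the problem.

\begin{proposition}\label{prop:lower}
Let $\tau$ map $\all$ into a metric space. Suppose that an estimator based on $n$ observations is within $R$ of $\tau(P)$ with probability at least $3/4$, for every $P\in\all$. Then, for all $P_0,P_1\in\all$,
\[
d(\tau(P_0),\tau(P_1))\le\big(2+8\sqrt n\,\HEL(P_0,P_1)\big)R .
\]
\end{proposition}
\begin{proof}
Let $H=\HEL(P_0,P_1)>0$. The great-circle arc between the square roots of the two densities consists of square roots of densities, and has length at most $\pi H/2$. Cut it into $\lceil4\sqrt nH\rceil$ equal pieces. The $n$-fold products of consecutive endpoints are at TV distance at most $\pi/8<1/2$. So some outcome is accurate for both, and their targets are within $2R$. Now sum over the pieces.
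\end{proof}

Let $\omega(\delta)=\sup\{d(\theta(P_0),\theta(P_1)):P_0,P_1\in\model,\ \HEL(P_0,P_1)\le\delta\}$ be the modulus of continuity of \cite{dliu}. By Proposition~\ref{prop:lower}, every extension of $\theta$ has
\[
R\ge\frac1{10}\max_{1\le m\le n}\omega(m^{-1/2})\sqrt{m/n}.
\]
Let $\Theta$ be the closure of $\theta(\model)$ and fix $\alpha$. The bound then matches \eqref{eq:uniform} whenever the base sets have diameter of order $\omega(m^{-1/2})$. Also, no extension is easier to estimate on $\all$ than $\theta$ is on $\model$. Together with Theorem~\ref{thm:norm}, these two observations give the following.

\begin{corollary}
Let $\theta$ be a bounded nonconstant parameter in a $q$-concave space, with minimax rate $n^{-a}$ on $\model$ at confidence level $0.95$. The best minimax rate on $\all$ among all extensions of $\theta$ is $n^{-\min\{a,1/2\}}$, and it is attained.
\end{corollary}

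Finally, one may insist on a pseudo-true distribution inside the model whose confidence sets have root-$n$ \emph{diameter} for every $P$. This is possible exactly under a geometric condition.

\begin{corollary}
Suppose that \eqref{eq:oracle} holds for the Hellinger distance with $\epsilon_m=\sqrt{D/m}$, $D\ge1$. The following are equivalent.

(i) Some map $\all\to\model$ that fixes every element of $\model$ is estimable in Hellinger distance at rate $n^{-1/2}$, uniformly over $\all$.

(ii) There is a Hellinger-Lipschitz retraction from the set of all $\mu$-densities onto $\model$.
\end{corollary}
\begin{proof}
If (i) holds, let $n\to\infty$ in Proposition~\ref{prop:lower} to see that the map is Lipschitz.

Conversely, fix a nonnegative unit vector $e\in L^2$. For $x\in L^2$, the function $x_++(2^{-1/2}-\|x_+\|)_+\,e$ is nonnegative and has norm at least $1/2$. Rescaling it to have norm $2^{-1/2}$ defines a Lipschitz retraction of $L^2$ onto the image under $\iota$ of all densities. Compose this with the retraction in (ii), and apply the result to $\tau(P)$ and $\hat\tau$ from the proof of Theorem~\ref{thm:proj}.
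\end{proof}

\section{Discussion}

Every confidence procedure that is valid on a model determines a target that can be covered without assumptions. The remaining obstructions are the $n^{-1/2}$ limit on uniform rates and the geometry of the loss. Regularity of the model plays no role.

These are existence results. The construction is explicit, but its constants are far too large for practical use, and it requires intersections and diameters of the base sets. Outside the model the target depends on the base procedure, much as a projection depends on the divergence. Proposition~\ref{prop:stable} and Theorem~\ref{thm:proj}(a) bound this dependence near the model.

Two questions remain open. The first is whether Theorem~\ref{thm:norm} extends to Banach spaces of finite cotype that are not function spaces, such as the trace class. The second is whether Theorem~\ref{thm:proj} can be obtained without knowing the rate $\epsilon_m$.

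\begin{thebibliography}{99}\small
\bibitem{bs} R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.}, 27, 1956.
\bibitem{ball} K. Ball. Markov chains, Riesz transforms and Lipschitz maps. \emph{Geom. Funct. Anal.}, 2, 1992.
\bibitem{basu} A. Basu, I. R. Harris, N. L. Hjort and M. C. Jones. Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika}, 85, 1998.
\bibitem{beran} R. Beran. Efficient robust estimates in parametric models. \emph{Z. Wahrsch. Verw. Gebiete}, 55, 1981.
\bibitem{birge} L. Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42, 2006.
\bibitem{bcsz} C. Borgs, J. Chayes, A. Smith and I. Zadik. Private algorithms can always be extended. arXiv preprint, 2018.
\bibitem{bkm} O. Bousquet, D. Kane and S. Moran. The optimal approximation factor in density estimation. \emph{COLT}, 2019. arXiv:1902.05876.
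\bibitem{cv} C. Castaing and M. Valadier. \emph{Convex Analysis and Measurable Multifunctions}. Springer, 1977.
\bibitem{ck} W. Chang and A. K. Kuchibhotla. Assumption-lean honest inference for $Z$-functionals. arXiv:2407.12278.
\bibitem{dl} L. Devroye and G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{donoho} D. L. Donoho. One-sided inference about functionals of a density. \emph{Ann. Statist.}, 16, 1988.
\bibitem{dliu} D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19, 1991.
\bibitem{gr} M. Gasparin and A. Ramdas. Merging uncertainty sets via majority vote. arXiv preprint, 2024.
\bibitem{hk} P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.}, 46, 2018.
\bibitem{hiy} M. Hopkins, R. Impagliazzo and C. Ye. Approximate replicability in learning. arXiv:2510.20200.
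\bibitem{hs} D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem{huber} P. J. Huber. The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Proc. Fifth Berkeley Symp.}, 1967.
\bibitem{ln} J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. \emph{Invent. Math.}, 160, 2005.
\bibitem{lepski} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35, 1990.
\bibitem{lt} J. Lindenstrauss and L. Tzafriri. \emph{Classical Banach Spaces II}. Springer, 1979.
\bibitem{ll} B. Lindsay and J. Liu. Model assessment tools for a model false world. \emph{Statist. Sci.}, 24, 2009.
\bibitem{mh} L. Mentch and G. Hooker. Quantifying uncertainty in random forests via confidence intervals and hypothesis tests. \emph{J. Mach. Learn. Res.}, 17, 2016.
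\bibitem{mbs} E. Modak, S. Balakrishnan and A. T. Suresh. On robust hypothesis testing with respect to the Hellinger distance. arXiv:2510.16750.
\bibitem{pbw} B. Park, S. Balakrishnan and L. Wasserman. Robust universal inference for misspecified models. arXiv:2307.04034.
\bibitem{rieder} H. Rieder. \emph{Robust Asymptotic Statistics}. Springer, 1994.
\bibitem{rwg} A. Rinaldo, L. Wasserman and M. G'Sell. Bootstrapping and sample splitting for high-dimensional, assumption-lean inference. \emph{Ann. Statist.}, 47, 2019.
\bibitem{tk} K. Takatsu and A. K. Kuchibhotla. Honest inference for stochastic optimization. arXiv:2501.07772.
\bibitem{vd} S. Vansteelandt and O. Dukes. Assumption-lean inference for generalised linear model parameters. \emph{J. R. Stat. Soc. B}, 84, 2022.
\bibitem{wrb} L. Wasserman, A. Ramdas and S. Balakrishnan. Universal inference. \emph{Proc. Natl. Acad. Sci.}, 117, 2020.
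\bibitem{white} H. White. Maximum likelihood estimation of misspecified models. \emph{Econometrica}, 50, 1982.
\bibitem{whitney} H. Whitney. Analytic extensions of differentiable functions defined in closed sets. \emph{Trans. Amer. Math. Soc.}, 36, 1934.
\bibitem{wy} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48, 2020.
\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:fail}}\label{app:fail}

\subsection{Example~\ref{ex:hel}}
\begin{proof}
Let $\phi_\theta$ be the $N(\theta,1)$ density. Choose $\gamma>0$ so that $g=\gamma\phi_t\I_{[t-1,t+1]}\le\phi_0$. Write $N(0,1)=g\,dx+wQ$, where $w>0$ and $Q$ is a probability measure. Draw $Y_1,\ldots,Y_N$ independently from $Q$, and let
\[
P_Y=g\,dx+\frac wN\sum_{i=1}^N\delta_{Y_i}.
\]
The atoms do not contribute to the affinity between $P_Y$ and $N(\theta,1)$, which equals
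\[
\sqrt\gamma\;e^{-(\theta-t)^2/8}\ \bbP\big(|N((\theta-t)/2,1)|\le1\big).
\]
So the Hellinger projection parameter of every $P_Y$ is $t$, and $\bbP_{P_Y}(t\in\hat C)\ge1-\alpha$.

Averaged over $Y$, a sample from $P_Y$ can be coupled with a sample from $N(0,1)$ so that they agree unless some atom is drawn twice. That event has probability at most $n^2/N$. Let $N\to\infty$.
\end{proof}

\section{Proofs from Section~\ref{sec:main}}\label{app:main}

Theorems~\ref{thm:main} and~\ref{thm:norm} both rest on the following result. The constant $C_1$ does not depend on $C_0$.

\begin{proposition}\label{prop:tech}
Fix $P\in\all$, $n$ and $\alpha$, and let $L=1+\log(1/\alpha)$. There are nonrandom $r\ge0$, $\varepsilon>0$ and $u\in\Theta$, and an event $\Omega$ of probability at least $1-\alpha/2$, with the following properties.

(i) $\lambda(P)$ is concentrated on $B(u,18r)$, and on $\Omega$ so is $\hat\lambda$.

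(ii) On $\Omega$, we have $C_0r\varepsilon/2\le\hat R\le2C_0\size_{n,L}(P)$.

(iii) For every measurable $f:\Theta\to[-1,1]$, we have $\big(\bbE[|\hat\lambda f-\lambda(P)f|^L\,\I_\Omega]\big)^{1/L}\le C_1\varepsilon$.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:tech}}
\begin{proof}
Put
\[
\ell_0=\min\{\ell,K\},\qquad \varepsilon=2^{\ell_0}\sqrt{L/n}\le10^{-3},\qquad j=\lfloor\ell_0\rfloor-4 .
\]
Let $i$ minimize $q_i$ over $\{j-2,j-1,j\}$, and set $r=q_i$ and $u=u_i$. For $1\le k\le\ell_0$,
\begin{equation}\label{eq:N}
\frac1{N_k}\le\frac{4^{k+1}}n=\frac{4\varepsilon^2}{L}\,4^{-(\ell_0-k)},\qquad\text{and in particular } N_k\ge250000L .
\end{equation}

\emph{The good event.} Let $Z_k=N_k^{-1}\sum_b|\hat a_k(S_{k,b})-a_k(S_{k,b})|$. The two batches are independent, so $\bbE Z_k\le1/(2\sqrt{N_k})$. Changing one of the $2N_k$ blocks changes $Z_k$ by at most $1/N_k$. McDiarmid's inequality gives
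\begin{equation}\label{eq:Z}
\bbP\big(Z_k>1/(2\sqrt{N_k})+x\big)\le e^{-N_kx^2}.
\end{equation}
Let $\Omega$ be the event that the following conditions hold for all the indicated $k\ge1$.
\begin{enumerate}
\item For $k\le\ell_0$: $\ |\hat v_k-v_k|\le\sqrt{(L+2+\ell_0-k)/(2N_k)}$.
\item For $j-2\le k\le j$: the empirical distribution function of the diameters in the first batch is uniformly within $0.02$ of the true one.
\item For $j\le k\le j+3$: at least two thirds of the sets in the second batch lie in $A_i$.
\item For $j\le k\le j+3$: $\ N_k^{-1}\sum_bw_k(S_{k,b})\ge3/56$ and $Z_k\le1/56$.
\end{enumerate}
By Hoeffding's inequality, condition 1 fails with probability at most $2e^{-L-2}/(1-e^{-1})\le\alpha/4$.

Since $i\le j$ and $j+3<\ell$, the levels in conditions 3 and 4 satisfy $\bbP(S_k\subset A_i)\ge0.7$ and $\bbE w_k(S_k)>4/56$. Conditions 2--4 consist of at most $15$ events. By the Dvoretzky--Kiefer--Wolfowitz inequality, Hoeffding's inequality and \eqref{eq:Z}, each fails with probability at most $2e^{-N_k/20000}\le2e^{-12L}$. Hence $\bbP(\Omega)\ge1-\alpha/2$.

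\emph{The stopping level.} From \eqref{eq:ell},
\[
2^{-\ell_0/2}=2^{-K/2}\vee\max_{1\le k\le K}2^{-k/2}h(v_k),
\]
and $2^{-\hat\ell/2}$ is the same expression with $\hat v_k$ in place of $v_k$. In both expressions, the terms with $k>\ell_0$ are smaller than $2^{-\ell_0/2}$, because $h\le1$. So only the errors at levels $k\le\ell_0$ matter. Write $g=\ell_0-k$. Since $h$ is $50$-Lipschitz, condition 1 and \eqref{eq:N} give, on $\Omega$,
\[
\frac{|2^{-\hat\ell/2}-2^{-\ell_0/2}|}{2^{-\ell_0/2}}
\le\max_{1\le k\le\ell_0}50\cdot2^{g/2}\,|\hat v_k-v_k|
\le50\,\varepsilon\sup_{g\ge0}2^{-g/2}\sqrt{6+2g}\le125\,\varepsilon .
\]
Therefore
\begin{equation}\label{eq:ellhat}
|\hat\ell-\ell_0|\le500\,\varepsilon\le1/2\qquad\text{on }\Omega .
\end{equation}
In particular, $\hat\ell-3$ and $\ell_0-3$ both lie in $[j,j+3]$, and $\lfloor\hat\ell\rfloor-5\in\{j-2,j-1,j\}$.

\emph{Claim (i).} The statement about $\lambda(P)$ is \eqref{eq:support}. Let $j\le k\le j+3$. If $k\le0$, then $\hat\Lambda_k=\Lambda_k$. If $k\ge1$, condition 4 gives
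\begin{equation}\label{eq:den}
N_k^{-1}\sum_b\hat w_k(S_{k,b})\ge1/28 .
\end{equation}
By condition 3, the proof of Lemma~\ref{lem:core}(b) applies to the empirical distribution of the second batch. So every set $s$ with $\hat a_k(s)>1/3$ lies in $B(u,6r)$. In both cases $\hat\Lambda_k$ is concentrated on this ball, and hence so is $\hat\lambda$.

\emph{Claim (ii).} Condition 2 and the inclusion $S_k\subset \mathcal C_{4^{k-1}}$ give $q_k\le\hat q_k\le r_{4^{k-1}}(P)$ for $j-2\le k\le j$. For $k\le0$ all three numbers equal $\Delta$. We also have $10^{-6}\bar m/4\le4^{\ell_0}\le\bar m$. Thus $\varepsilon\le\sqrt{\bar mL/n}$, and the three sample sizes $4^{k-1}$ lie in $[c\bar m,\bar m]$ when $c$ is small enough. The claim now follows from \eqref{eq:ellhat}.

\emph{Claim (iii).} If $\ell>K$, the maximality of $K$ gives $\varepsilon\ge10^{-3}/2$, and the claim holds with $C_1=4000$. Suppose that $\ell\le K$, so that $\lambda(P)=\Lambda_{\ell_0-3}$. For $j\le k\le j+3$ with $k\ge1$, let
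\[
Y_k=N_k^{-1}\sum_bw_k(S_{k,b})\big[f(t(S_{k,b}))-\Lambda_kf\big].
\]
This is an average of independent centered variables bounded by $2$. Since $|\hat w_k-w_k|\le|\hat a_k-a_k|$, inequality \eqref{eq:den} yields
\[
|\hat\Lambda_kf-\Lambda_kf|\le28(|Y_k|+2Z_k)\qquad\text{on }\Omega .
\]
By Hoeffding's inequality, \eqref{eq:Z} and \eqref{eq:N}, the $L$-th moment norms of $Y_k$ and $Z_k$ are at most $C\sqrt{L/N_k}\le2C\varepsilon$. The map $x\mapsto\Lambda_xf$ is $2$-Lipschitz, so on $\Omega$,
\[
|\hat\lambda f-\lambda(P)f|\le\sum_{k=j}^{j+3}|\hat\Lambda_kf-\Lambda_kf|+2|\hat\ell-\ell_0| .
\]
Minkowski's inequality and \eqref{eq:ellhat} finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The statements for $P\in\model$ were established in the construction. Take $C_0=36eC_1$. If $r=0$, then $\hat\lambda=\lambda(P)$ on $\Omega$.

Otherwise, let $f$ be the truncation of $(\psi-\psi(u))/(18r)$ to $[-1,1]$. By Proposition~\ref{prop:tech}(i), on $\Omega$ we have $\hat\lambda\psi-\lambda(P)\psi=18r(\hat\lambda f-\lambda(P)f)$. By (iii) and Markov's inequality,
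\[
\bbP\big(\Omega\cap\{|\hat\lambda\psi-\lambda(P)\psi|>18eC_1r\varepsilon\}\big)\le e^{-L}\le\alpha/2 .
\]
On $\Omega$, part (ii) gives $18eC_1r\varepsilon\le\hat R\le2C_0\size_{n,L}(P)$.
\end{proof}

\section{Proofs from Section~\ref{sec:norm}}\label{app:norm}

\subsection{Proof of Theorem~\ref{thm:norm}}
\begin{proof}
We first record an integral form of concavity. Let $p\ge q$, let $Z$ be a bounded random element of $E$, and let $g\in E$. Then
\begin{equation}\label{eq:concave}
(\bbE|Z(y)|^p)^{1/p}\le g(y)\ \text{for almost all }y\quad\Longrightarrow\quad(\bbE\|Z\|^p)^{1/p}\le M\|g\| .
\end{equation}
For finitely valued $Z$ this is (F1). In general, approximate $Z$ by its conditional expectations on finite $\sigma$-fields. These satisfy the same hypothesis by Jensen's inequality.

\emph{The estimator.} Split the data into three parts of size $\lfloor n/3\rfloor$. On each part, run the procedure of Section~\ref{sec:est} at level $\alpha'=\alpha e^{-q-1}$. The corresponding value of $1+\log(1/\alpha')$ is $p=q+2+\log(1/\alpha)$. We obtain independent triples $(\hat\lambda_i,\hat R_i,\Omega_i)$, $i=1,2,3$, which satisfy Proposition~\ref{prop:tech} with the same $r$, $\varepsilon$ and $u$.

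Write $\lambda=\lambda(P)$. Let $\hat\tau(y)$ be the mean of the distribution function
\[
a\mapsto\operatorname*{median}_{i=1,2,3}\ G(F_{\hat\lambda_i}(y,a)).
\]
By \eqref{eq:trim}, $|\hat\tau-u|\le3\sum_is_{\hat\lambda_i}$, so $\hat\tau\in E$.

\emph{Decoupling.} Let $x_i=G(F_{\hat\lambda_i}(y,a))-G(F_\lambda(y,a))$. At least two of the numbers $|x_i|$ are no smaller than the absolute value of the median of the $x_i$. Hence
\[
|\operatorname{median}_i x_i|\le\sum_{i<j}|x_i|\,\I\{x_j\ne0\}.
\]
Put $\sigma_j=s_\lambda+s_{\hat\lambda_j}$. By \eqref{eq:trim}, $x_j=0$ unless $|a-u(y)|\le3\sigma_j(y)$. The function $G$ is $3$-Lipschitz, and two means differ by at most the $L^1$ distance between their distribution functions. Therefore
\[
|\hat\tau-\tau(P)|\le3\sum_{i<j}e_{ij},\qquad
e_{ij}(y)=\int_{|a-u(y)|\le3\sigma_j(y)}|F_{\hat\lambda_i}(y,a)-F_\lambda(y,a)|\,da .
\]
The integrand depends only on part $i$ of the data, and the range of integration depends only on part $j$.

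\emph{The error bound.} Condition on part $j$. Apply Proposition~\ref{prop:tech}(iii) to $f(t)=\I\{t(y)\le a\}$, and use Minkowski's integral inequality. For almost every $y$ this gives
\[
\big(\bbE[e_{ij}(y)^p\,\I_{\Omega_i}\mid\text{part }j]\big)^{1/p}\le6C_1\varepsilon\,\sigma_j(y).
\]
On $\Omega_j$ we have $\|\sigma_j\|\le36r$ by Proposition~\ref{prop:tech}(i). Since $0\le e_{ij}\le6\sigma_j$, we may apply \eqref{eq:concave} conditionally, and we obtain
\[
\big(\bbE[\|e_{ij}\|^p\,\I_{\Omega_i\cap\Omega_j}]\big)^{1/p}\le216\,C_1Mr\varepsilon .
\]
Now use Markov's inequality. Outside an event of probability at most $3\alpha'/2+3e^{-p}\le\alpha$, all three events $\Omega_i$ occur and
\[
\|\hat\tau-\tau(P)\|\le9\cdot216\,eC_1Mr\varepsilon\le108M\hat R_1 .
\]
Take $\hat R_E=108M\hat R_1$. Its upper bound is Proposition~\ref{prop:tech}(ii). Replacing $(\lfloor n/3\rfloor,p)$ by $(n,L)$ in that bound changes only the universal constants $C$ and $c$.
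\end{proof}

\subsection{Proof of Theorem~\ref{thm:sup}}
\begin{proof}
\emph{The model.} The sample space is the disjoint union over $D\ge1$ of $\{0,1\}\times\bbR^D$. We call the first coordinate the label. For integers $T\ge2$ and $D\ge1$, and for $z\in[0,1]^D$, define
\[
Q_{T,z}=\delta_0\otimes\mathrm{Unif}\big(z+[-1/T,1/T]^D\big),\qquad
P_{T,z}=(1-T^{-2})\,Q_{T,z}+T^{-2}\,\delta_{(1,z)} .
\]
Let $\model$ consist of all the $P_{T,z}$, and let $\theta(P_{T,z})=J_Dz$.

\emph{Part (a).} If some observation has label $1$, apply $J_D$ to its vector. Otherwise apply $J_D$ to the vector of the first observation. The error is always at most $1/T$, which is less than $\sqrt{3/m}$ when $m<3T^2$. When $m\ge3T^2$, the error is zero with probability at least $1-e^{-3}>0.95$.

\emph{Part (b).} Suppose that $\tau$ extends $\theta$ and that $\hat\tau_n$ is uniformly consistent. We choose $T$, then $n$, then $D$.

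Choose $n_0$ such that $\bbP_P(\|\hat\tau_{n_0}-\tau(P)\|>1/40)\le1/4$ for all $P$. Fix $T$ with $n_0/T^2<1/2$. The $n_0$-fold products of $P_{T,z}$ and $Q_{T,z}$ are then at TV distance less than $1/2$, so some outcome is accurate for both. Hence
\begin{equation}\label{eq:anchor}
\|\tau(Q_{T,z})-J_Dz\|\le1/20\qquad\text{for all }D\text{ and }z .
\end{equation}
Next choose $n$ such that
\begin{equation}\label{eq:fine}
\bbP_P\big(\|\hat\tau_n-\tau(P)\|>1/(40T)\big)\le1/(8T)\qquad\text{for all }P .
\end{equation}

Consider the Markov chain $Z_0,W_1,Z_1,\ldots,W_T,Z_T$ defined as follows. The point $Z_0$ is uniform on $[0,1]^D$. Given $Z_{i-1}$, the variable $W_i$ is a sample of size $n$ from $Q_{T,Z_{i-1}}$. Given $W_i$, the point $Z_i$ is drawn from the posterior under the uniform prior. The pairs $(Z_{i-1},W_i)$ and $(Z_i,W_i)$ have the same law. Thus, given $Z_i$, both $W_i$ and $W_{i+1}$ are samples from $Q_{T,Z_i}$.

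By \eqref{eq:anchor}, \eqref{eq:fine} and a union bound, the following inequalities hold together with probability at least $3/4$:
\begin{gather*}
\|\hat\tau_n(W_i)-\hat\tau_n(W_{i+1})\|\le\frac1{20T}\qquad(1\le i<T),\\
\max\big\{\|\hat\tau_n(W_1)-J_DZ_0\|,\ \|\hat\tau_n(W_T)-J_DZ_T\|\big\}\le\frac1{20}+\frac1{40T}.
\end{gather*}
They imply $\|J_D(Z_T-Z_0)\|\le3/20$. So for every $D$,
\begin{equation}\label{eq:slow}
\bbP(\|Z_T-Z_0\|_\infty\le3/10)\ge3/4 .
\end{equation}

On the other hand, the prior and the likelihood both factor over coordinates. The $D$ coordinates of $(Z_i)$ are therefore independent copies of one chain on $[0,1]$, whose law depends only on $n$ and $T$. Its transition density from $z$ to $z'$ is positive whenever $|z-z'|<2/T$, because all $n$ observations may fall in the overlap of the two supports. So in $T$ steps a given coordinate moves by more than $1/2$ with some probability $\pi_0>0$ that does not depend on $D$. It follows that
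\[
\bbP(\|Z_T-Z_0\|_\infty\le1/2)=(1-\pi_0)^D,
\]
which contradicts \eqref{eq:slow} for large $D$.
\end{proof}

\end{document}
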